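# Identifying Euclidean Latent Distances: Possible up to Dimension Three, Impossible Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent representations are usually compared by Euclidean distances, which change when a model is retrained. Geodesic distances are identifiable, and it has been argued that Euclidean ones can be identified only on flat data manifolds. We ask whether a restricted class of decoders can identify Euclidean distances without giving up any data distribution and without preferring an ordering of the observed features. For data supported on a smooth ball, we prove that this is possible exactly when the latent dimension is at most three. Curvature plays no role. From dimension four onward, a symmetry of the data can have a knotted axis that no latent coordinates straighten. The resulting disagreement is unbounded. For suitable data with a symmetry of order $p$, two independent runs of any symmetric training procedure with a convex $n$-dimensional latent space agree within a factor $K$ with probability at most $(6K^4)^n/p$.

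## 1 Introduction

A scientist who inspects a latent scatter plot is using Euclidean distances, and so is a nearest-neighbor search among latent codes. These distances depend on the training run, since decoders that generate the same distribution can differ by a nonlinear change of latent coordinates.

Syrota et al. (2025) resolve this by measuring along the data manifold, and they prove that the resulting geodesic distances are identifiable. They also observe that a Euclidean pullback metric forces the manifold to be flat (their Proposition 4.8), and conclude that identifiable Euclidean distances require flat decoders.

But a distance can be reproducible without being the geodesic distance. A hemisphere is curved, and two cartographers who use the same projection still draw the same map. A rule selecting such a projection for every data distribution would make Euclidean distances identifiable at no cost in expressivity. The rule should not depend on how the features are listed, just as the training of a fully connected network does not.

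**In this paper**, we determine when such a rule exists. In latent dimensions one, two and three it does, and it leaves only the orthogonal indeterminacy familiar from probabilistic PCA. In all higher dimensions it does not, even if the prior and the latent domain are learned. On convex latent domains, we further show that no approximate rule exists, whatever constant factor of error is tolerated.

## 2 Background and notation

We discuss earlier work in Sec. 6. Throughout, $B$ is the closed unit ball of $\mathbb R^n$.

**Deep latent variable models** consist of a prior $P_Z$ on $\mathcal Z\subset\mathbb R^n$, a decoder $f:\mathcal Z\to\mathbb R^D$, and observation noise. Like Syrota et al. (2025), we assume that the noisy distribution determines the noise-free one, and we work with the latter. A parameter $\theta=(f,P_Z)$ thus generates $P_\theta=f_\#P_Z$, supported on $\mathcal M=f(\mathcal Z)$. A *model* is a set $\Theta$ of parameters.

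**Latent distances** are read through the encoder $e=f^{-1}$:
$$d_e(x,y)=|e(x)-e(y)|,\qquad x,y\in\mathcal M.$$
For two encoders $e_a,e_b$ we write $d_a,d_b$. For a map $g:\mathcal M\to\mathcal M$ we put $g^*d(x,y)=d(gx,gy)$.

**Indeterminacy transformations** relate parameters with $P_{\theta_a}=P_{\theta_b}$ through $A_{a,b}=f_b^{-1}\circ f_a$ (Xi & Bloem-Reddy, 2023). We have $d_a=d_b$ exactly when $A_{a,b}$ is a rigid motion.

**Distortion** measures disagreement while ignoring global scale:
$$\Delta(d_a,d_b)=\sup_{x\ne y}\frac{d_a(x,y)}{d_b(x,y)}\cdot\sup_{x\ne y}\frac{d_b(x,y)}{d_a(x,y)}\in[1,\infty].$$

## 3 Problem statement

### 3.1 Assumptions on the parameters

Fix $n<D$. We consider parameters with two properties.

- **A1.** $\mathcal Z$ is a smoothly embedded closed $n$-ball in $\mathbb R^n$, and $P_Z$ has a smooth positive density on it. Both may vary with $\theta$.
- **A2.** $f$ is smooth and injective, with injective differential.

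We call the resulting distributions *regular*. They are the smooth positive densities on smoothly embedded $n$-balls in $\mathbb R^D$. In particular, each can be encoded perfectly in $n$ coordinates.

### 3.2 Identifiability of Euclidean distances

**Problem 1.** Find a model $\Theta$ that meets the following requirements.

- **R1 (expressivity).** Every regular distribution equals $P_\theta$ for some $\theta\in\Theta$.
- **R2 (symmetry).** If $(f,P_Z)\in\Theta$ and $Q$ permutes the coordinates of $\mathbb R^D$, then $(Q\circ f,P_Z)\in\Theta$.
- **R3 (identifiability).** If $\theta_a,\theta_b\in\Theta$ and $P_{\theta_a}=P_{\theta_b}$, then $d_a=d_b$.

Any two are easy to meet. Without R1 we can use linear isometric decoders, without R2 we can pick one parameter per distribution, and without R3 we can allow all parameters.

## 4 Main results

**Overview.** Together, R2 and R3 force the permutation symmetries of a distribution to become rigid motions of its latent space. Problem 1 is therefore tied to the linearization of group actions on a ball. We give sketches here. Appendix A states the facts that we cite, and Appendix B contains the proofs.

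### 4.1 Identifiability up to dimension three

**Theorem 4.1.** *Let $n\le3$, and fix any $O(n)$-invariant prior with a smooth positive density on $B$. There is a model with this single prior that satisfies R1–R3. It satisfies R2 for every $Q\in O(D)$, and all its indeterminacy transformations lie in $O(n)$.*

**Proof sketch.** First choose coordinates in which the symmetries of the distribution act orthogonally. These come from arc length for $n=1$, from a centered conformal map for $n=2$, and from geometrization for $n=3$. Then move the encoded distribution to the prior by a flow that commutes with $O(n)$.

The theorem covers manifolds of arbitrary curvature. Flatness is needed for Euclidean distances to *equal* geodesic distances, but it is not needed to identify them.

### 4.2 Non-identifiability from dimension four

Write $\mathbb R^{n+1}=\mathbb R^{n-1}\times\mathbb C$. For $p\ge2$, let
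$$R(u,w)=(u,e^{2\pi i/p}w),\qquad G=\langle R\rangle,\qquad V=\mathbb R^{n-1}\times\{0\}.$$
The group $G$ fixes the axis $V$ and acts freely elsewhere.

**Lemma 4.2.** *For $n\ge4$ and $p\ge2$, there is a smooth $G$-invariant $n$-ball $\mathcal M_p\subset\mathbb R^{n+1}$ whose fixed set $F=\mathcal M_p\cap V$ is an $(n-2)$-ball with*
$$\Gamma:=\pi_1\big((\mathcal M_p\setminus F)/G\big)=\langle\mu,\alpha\mid\mu^p\alpha\mu^{-p}=\alpha^2\rangle. \tag{1}$$
*The covering homomorphism $\Gamma\to G$ sends $\mu$ to $R$ and $\alpha$ to the identity. Near its boundary, $\mathcal M_p$ coincides with the unit sphere minus a round cap centered on $V$.*

**Proof sketch.** Attach $p$ pairs of handles symmetrically to the unit $(n+1)$-ball. The handles cancel, but the cancelling isotopy has to cross $V$. Then remove a cap from the boundary sphere.

Let $P_p$ be any $G$-invariant regular distribution on $\mathcal M_p$, such as the normalized volume.

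**Theorem 4.3.** *If $4\le n<D$, there is a regular distribution that no model satisfying R2 and R3 can generate. This remains true if R3 is required only up to a global scale. Hence Problem 1 has a solution if and only if $n\le3$.*

**Proof sketch.** Take $P_2$, positioned so that $R$ swaps two pairs of features. A latent rigid motion has a flat axis, which is incompatible with (1).

### 4.3 Unbounded disagreement between runs

Theorem 4.3 leaves open whether distances could be identified within a small factor. To rule this out, call $e$ a *convex chart* if it maps the interior of $\mathcal M_p$ homeomorphically onto a convex open subset of $\mathbb R^n$. Distortions are then computed on the interior. This covers balls, cubes, and the whole of $\mathbb R^n$ with a Gaussian or learned prior. Smoothness is not required.

A training run returns a random chart $e$. We call the run *symmetric* if $d_e$ and $R^*d_e$ have the same law. This holds whenever a procedure that is $R$-equivariant in law is run on samples from $P_p$. The trained networks themselves need not be equivariant.

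**Theorem 4.4.** *Let $n\ge4$, $p\ge2$ and $K\ge1$. For any two convex charts of $\mathcal M_p$,*
$$\#\{g\in G:\Delta(d_a,g^*d_b)\le K\}\le(6K^4)^n. \tag{2}$$
*Consequently, if $e_a,e_b$ are independent random convex charts and the run producing $e_b$ is symmetric, then*
$$\Pr\big[\Delta(d_a,d_b)\le K\big]\le\frac{(6K^4)^n}{p}. \tag{3}$$

**Proof sketch.** Suppose that (2) fails. By packing, each point off $F$ is moved by some nontrivial symmetry through less than its distance to $F$. These short moves give elements of $\Gamma$, and those based at the same point commute. The group $\Gamma$ acts affinely on the line, and commuting dilations share their center. We obtain a locally constant center on the universal cover. But $\alpha$ translates this center, a contradiction.

The chart $e_a$ may be deterministic. So a symmetric procedure cannot concentrate near any reference geometry given by a convex chart. Angles fail as well.

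**Corollary 4.5.** *In Theorem 4.4, suppose that both runs satisfy A1–A2 and generate $P_p$ from the same prior on $B$. Let $r$ be the ratio of the largest to the smallest prior density, and let $\kappa\ge1$. With probability at least $1-6^nr^8\kappa^{8n}/p$, two directions at some point are orthogonal in the first run and make an angle below $2/\kappa$ in the second.*

Syrota et al. (2025) assess reproducibility by the coefficient of variation $\mathrm{CV}(x,y)$, the standard deviation of $d_e(x,y)$ across runs divided by its mean. Under a Lipschitz bound, the obstruction also appears in this statistic.

**Proposition 4.6.** *For each $P_p$ and $L$ there is $c>0$ with the following property. Any symmetric run returning homeomorphisms $e:\mathcal M_p\to B$ with $e$ and $e^{-1}$ both $L$-Lipschitz satisfies $\iint\mathrm{CV}^2\,dP_p\,dP_p\ge c$.*

### 4.4 Main takeaways

- Up to dimension three, a fully expressive symmetric model can identify Euclidean distances (Theorem 4.1).
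- From dimension four onward, one of expressivity, symmetry and Euclidean identifiability must be given up (Theorem 4.3).
- The disagreement is unbounded already for four latent and five observed dimensions (Theorem 4.4). Geodesic distances remain identifiable on these examples, by Theorem 4.7 of Syrota et al. (2025).

## 5 Examples

**A curved surface.** For the uniform distribution on a hemisphere and the uniform prior on the disk, Theorem 4.1 returns the Lambert azimuthal equal-area projection. In general, the construction for $n=2$ uses only the pullback metric and the prior of a fitted model, so it can be applied after training.

**Rotation-equivariant training.** Gradient descent on fully connected networks with Gaussian initialization is orthogonally equivariant in law, while coordinatewise methods such as Adam are permutation equivariant (cf. Li et al., 2021). For orthogonally equivariant procedures, (3) applies with $D=n+1$ and arbitrarily large $p$.

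**Stationary signals.** For $p\ge3$, the map
$$(u,w)\mapsto\Big(u,\ \big(\sqrt{2/p}\ \mathrm{Re}(e^{2\pi ij/p}w)\big)_{j=0}^{p-1}\Big)$$
is a linear isometric embedding that turns $R$ into a cyclic shift of $p$ features. It presents $P_p$ as a stationary periodic signal with $n-1$ covariates. For permutation-equivariant procedures and $D\ge n+2$, (3) therefore applies with $p=D-n+1$. At fixed $n$, the median distortion is at least of order $D^{1/(4n)}$.

## 6 Relations to existing work

**Identifiability up to rigid motions** is known for locally isometric decoders (Horan et al., 2021). Nelson et al. (2026) prove an approximate version whose error is governed by the decoder's distance from an isometry. Theorem 4.1 is exact and places no condition on the geometry of the data. Xi & Bloem-Reddy (2023) obtain strong identifiability from triangular maps, which order the features, and from optimal transport maps, which act between spaces of equal dimension. We know of no earlier treatment of Problem 1.

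**Data symmetries** obstruct the alignment of unpaired representations (Xu & Kanan, 2026; Syrota et al., 2026). There, every nontrivial symmetry is an obstruction. Here the data points are paired, and symmetries that can be made linear are harmless. Dym et al. (2024) rule out continuous canonicalization for several group actions, whereas our negative results assume no continuity in the data. Kvalheim & Sontag (2024) study topological obstructions to autoencoding itself, which are absent under A1–A2.

**Surface parametrization** supplies the ingredients for $n=2$. Dominitz & Tannenbaum (2010) follow a conformal map by a density correction, and Baden et al. (2018) remove the Möbius ambiguity by centering.

**Periodic maps with knotted fixed sets** exist on spheres of dimension at least four, by work of Giffen (1966), Gordon (1974) and Sumners (1975) on the generalized Smith conjecture. Lemma 4.2 adapts Sumners' handle method, which rests on the cancellation argument of Mazur (1961). We choose the relation and carry out the construction inside $\mathbb R^{n+1}$.

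**Quantitative non-linearity** is our main technical contribution. The classical examples show that certain actions cannot be made isometric. Inequality (2) shows that a family of smooth cyclic actions cannot be made uniformly bi-Lipschitz, which to our knowledge is new. The closest result we know is that of Freedman & Starbird (2022), who bound from below the modulus of continuity of every conjugate of Bing's wild involution. Our use of commuting short loops is modeled on the Margulis lemma (Ballmann et al., 1985). Affine representations of knot groups go back to Burde (1967) and de Rham.

## 7 Weaknesses and open questions

**Dimension three is not constructive.** For $n\le2$ the coordinates are explicit. For $n=3$ we choose a linearization for each orbit of distributions, and we do not prove that this can be done continuously. Nor do we show that the model of Theorem 4.1 has a convenient neural parametrization.

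**Distortion is a worst-case quantity.** Theorem 4.4 does not say how many pairs of points are affected. Proposition 4.6 concerns an average, but its constant is not explicit. The bound (3) is informative only for $p>6^n$, it needs a convex latent domain, and we do not know whether its exponent is sharp.

**Symmetric data are special.** Generic densities have no symmetry (Syrota et al., 2026), although stationarity and data augmentation produce exact ones. At a fixed sample size the obstruction is stable. If each run uses $m$ independent samples, changing the density by $\eta$ in total variation changes the probability in (3) by at most $2m\eta$.

## 8 Conclusion

Whether a symmetric, fully expressive model can identify Euclidean latent distances is decided by the latent dimension. In the dimensions used for visualization, reproducible coordinates exist for every regular distribution. In higher dimensions, knotted symmetries can force independent runs arbitrarily far apart. This gives a reason to use geodesic distances that persists under every symmetric choice of architecture, regularizer and optimizer.

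## A Geometry and topology

We use the following known facts.

- **F1 (uniformization).** A Riemannian closed 2-disk admits a conformal diffeomorphism onto the unit disk, smooth up to the boundary. Allowing both orientations, it is unique up to isometries of the Poincaré disk. A smooth compact group action on $S^2$ is conjugate to an orthogonal one.
- **F2.** A probability measure on the hyperbolic plane with finite second moment has a unique Fréchet mean.
- **F3 (Dinkelbach & Leeb, 2009, Theorem E).** A smooth finite group action on $S^3$ is smoothly conjugate to an orthogonal one.
- **F4 (Raymond, 1968; Bredon, 1972).** A smooth effective action of $SO(2)$ or $SO(3)$ on the closed 3-ball is smoothly conjugate to the standard one.
- **F5 (Whitney, 1943).** A smooth function of $(r,h)$ that is even in $r$ is a smooth function of $(r^2,h)$. An odd one is $r$ times such a function.
- **F6 (general position and handles; Kosinski, 1993).** In dimension at least four, homotopic embeddings of a finite union of circles are isotopic. In dimension at least five, a null-homotopic circle embedded in the boundary bounds a properly embedded disk. A 2-handle cancels a 1-handle if its attaching circle meets the belt sphere transversely in one point. Removing the interior of a smoothly embedded closed $n$-ball from $S^n$ leaves a smooth $n$-ball.

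The next lemma is also known. We include its deduction from these facts.

**Lemma A.1.** *A smooth action of a compact Lie group $H$ on the closed 3-ball is smoothly conjugate to an orthogonal action.*

*Proof.* We may assume that the action is effective.

If $H$ is finite, double the ball along an invariant collar and apply F3 to $H\times\mathbb Z_2$. The involution exchanging the halves fixes a 2-sphere, so it becomes a reflection and the ball becomes a hemisphere. Then $H$ fixes the pole, and stereographic projection linearizes its action.

Suppose that $\dim H>0$, and take an invariant metric. An isometry fixing the boundary pointwise is the identity, so $H$ acts effectively on $S^2$. By F1, its identity component $H^0$ is $SO(3)$ or $SO(2)$, and by F4 we may assume that $H^0$ acts in the standard way. If $H^0=SO(3)$, then $H$ fixes the origin. The geodesics from the origin are the radii, all of the same length, so the exponential map linearizes $H$.

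If $H^0=SO(2)$, use coordinates $(w,h)\in\mathbb C\times\mathbb R$ and put $\vartheta=\arg w$. Each $g\in H$ conjugates rotation by $s$ to rotation by $\varepsilon_gs$, where $\varepsilon_g=\pm1$. By F5, the first component of $g$ is $c_gw$ or $c_g\bar w$ with $c_g$ smooth and rotation-invariant. Since $g$ is a diffeomorphism preserving the axis, $c_g$ never vanishes. Thus $\varepsilon_gg^*d\vartheta-d\vartheta$ is the differential of a smooth rotation-invariant function. Averaging gives
$$\int_H\varepsilon_g\,g^*d\vartheta\,dg=d\vartheta+d\beta$$
for another such function $\beta$. After the coordinate change $(w,h)\mapsto(e^{i\beta}w,h)$, we have $g^*d\vartheta=\varepsilon_gd\vartheta$ for all $g$.

Now $H$ permutes the planar disks through the axis. The disk $\Pi=\{\mathrm{Im}\,w=0\}$ has a finite stabilizer $H_\Pi$, and $H=H^0H_\Pi$. Apply F1 to an $H_\Pi$-invariant metric on $\Pi$, and use F2 to center its area measure at the origin. This gives a diffeomorphism $\psi$ of $\Pi$ that makes $H_\Pi$ orthogonal. We can arrange that the half-turn remains $(r,h)\mapsto(-r,h)$, so that $\psi_1$ is odd and $\psi_2$ is even in $r$. By F5, applied to $\psi$ and $\psi^{-1}$,
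$$(e^{is}r,h)\mapsto\big(e^{is}\psi_1(r,h),\psi_2(r,h)\big)$$
is a diffeomorphism of the ball commuting with $H^0$. In these coordinates, each element of $H_\Pi$ sends $(w,h)$ to $(\pm w,\pm h)$ or $(\pm\bar w,\pm h)$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

**Step 1: symmetric coordinates.** To each regular $P$ with support $\mathcal M$, we assign one $O(n)$-orbit $C(P)$ of diffeomorphisms $\mathcal M\to B$ such that
$$C(Q_\#P)=C(P)\circ Q^{-1}\quad\text{for all }Q\in O(D). \tag{4}$$

For $n=1$, take the two arc-length coordinates, rescaled to $[-1,1]$.

For $n=2$, take the conformal diffeomorphisms $\varphi$ for which $\varphi_\#P$ has hyperbolic Fréchet mean zero. The second moment is finite, because the density is bounded and hyperbolic distance grows logarithmically toward the boundary. By F1 and F2, these maps form one $O(2)$-orbit. Both constructions are intrinsic, so (4) holds.

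For $n=3$, choose a representative $P_0$ of each $O(D)$-orbit of regular distributions. Its stabilizer $H\subset O(D)$ is compact and acts smoothly on the support. Lemma A.1 gives a diffeomorphism $\varphi_0$ with $\varphi_0g\varphi_0^{-1}\in O(3)$ for all $g\in H$. Set
$$C(Q_\#P_0)=O(3)\,\varphi_0\,Q^{-1}.$$
Replacing $Q$ by $Qg$ with $g\in H$ leaves this set unchanged. It is therefore well defined, and it satisfies (4).

**Step 2: matching the prior.** We use the flow of Moser (1965). Let $q$ be the prior density, and let $\nu$ be a smooth positive probability density on $B$. Since $\int(\nu-q)=0$, the problem
$$\operatorname{div}\nabla u=\nu-q,\qquad \partial_{\mathrm{normal}}u=0\text{ on }\partial B$$
has a smooth solution, unique up to a constant. Put $\nu_t=(1-t)\nu+tq$ and $v_t=\nabla u/\nu_t$. This field is tangent to $\partial B$, and $\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0$. Its time-one map $T_\nu$ is thus a diffeomorphism of $B$ carrying $\nu$ to $q$. Uniqueness and the invariance of $q$ give
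$$T_{U_\#\nu}=UT_\nu U^{-1}\quad\text{for all }U\in O(n). \tag{5}$$

**Step 3: the model.** Let $E(P)=\{T_{\varphi_\#P}\circ\varphi:\varphi\in C(P)\}$. By (5), this is a single $O(n)$-orbit, and each member pushes $P$ to the prior. Let $\Theta$ consist of the pairs $(e^{-1},P_Z)$ with $P$ regular and $e\in E(P)$. Then R1 holds by construction, and R2 follows from (4). Two parameters generating $P$ both come from $E(P)$, so they differ by an element of $O(n)$. ∎

### B.2 Proof of Lemma 4.2

For a $G$-invariant set $A$, write $A^*=(A\setminus V)/G$. The manifold $Y=(\mathbb R^{n+1})^*$ has infinite cyclic fundamental group. Its generator $\mu$ lifts to an arc from a point $x$ to $Rx$. Let $W_0$ be the unit $(n+1)$-ball. Both $(\partial W_0)^*$ and the closed exterior of $W_0^*$ include into $Y$ as homotopy equivalences.

We attach two handles inside $Y$. Each lifts to $p$ disjoint handles in $\mathbb R^{n+1}\setminus V$. Corners are rounded in $Y$, which preserves invariance.

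**The 1-handle.** Thicken a small exterior arc with endpoints on $(\partial W_0)^*$, obtaining $W_1^*$. The group $\pi_1((\partial W_1)^*)$ is free on $\mu$ and a small loop $\alpha$ running once over the handle. The loop $\alpha$ is null-homotopic in $Y$. The arc has codimension $n\ge4$, so the fundamental group of the exterior of $W_1^*$ still maps isomorphically to $\pi_1(Y)$.

**The 2-handle.** Represent $\omega=\mu^p\alpha\mu^{-p}\alpha^{-2}$ by an embedded circle in $(\partial W_1)^*$. It is trivial in $\pi_1(Y)$, and hence in the exterior. The exterior has dimension $n+1\ge5$, so by F6 the circle bounds a properly embedded disk there. Thicken this disk to obtain $W_2^*$. Let $W_2$ be the union of $W_0$ and all lifted handles, and put $\Sigma=\partial W_2$.

**The fundamental group.** The manifold $\Sigma^*$ arises from $(\partial W_1)^*$ by replacing a neighborhood $S^1\times B^{n-1}$ of the circle with $B^2\times S^{n-2}$. The circle has codimension at least three, so its removal preserves $\pi_1$. The replacement imposes the relation $\omega=1$. Hence $\pi_1(\Sigma^*)$ has presentation (1). Its map to $G$ factors through $\pi_1(Y)$, and so it is as stated.

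**$\Sigma$ is a sphere.** The manifold $W_1$ is a ball with $p$ 1-handles. The group $\pi_1(\partial W_1\setminus V)$ is free on $t=\mu^p$ and the elements $\alpha_j=\mu^j\alpha\mu^{-j}$, $0\le j<p$. Here $\alpha_j$ runs once over the $j$th handle. The $j$th lifted attaching circle represents
$$\mu^j\omega\mu^{-j}=t\alpha_jt^{-1}\alpha_j^{-2}.$$
The loop $t$ is a meridian of $V$, so it is trivial in $\partial W_1$. There the circle represents $\alpha_j^{-1}$.

Since $\dim\partial W_1=n\ge4$, F6 lets us isotope the attaching link until its $j$th component meets the $j$th belt sphere transversely once and misses the others. This isotopy need not respect $G$. All handles now cancel, so $W_2$ is diffeomorphic to a ball and $\Sigma$ to $S^n$.

**Removing a cap.** The handles avoid $V$, so $\Sigma$ agrees with the unit sphere near $\Sigma\cap V=S^{n-2}$. Remove a small open round cap centered at a point of this set, and call the remainder $\mathcal M_p$. It is an invariant smooth ball by F6, and $F$ is an $(n-2)$-ball. Moving radially away from the center of the cap gives an equivariant deformation retraction of $\Sigma\setminus V$ onto $\mathcal M_p\setminus F$. This proves (1). ∎

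**An action on the line.** In the remaining proofs we use the affine maps
$$\rho(\mu)(s)=2^{1/p}s,\qquad\rho(\alpha)(s)=s+1. \tag{6}$$
They respect (1), so they define an action of $\Gamma$ on $\mathbb R$. It has two consequences.

- **(a)** If $\gamma\in\Gamma$ has nontrivial image in $G$, then $\rho(\gamma)$ has exactly one fixed point. Indeed, its slope is $2^{\ell/p}$, where the exponent sum $\ell$ of $\mu$ in $\gamma$ is nonzero.
- **(b)** The group $\pi_1(\mathcal M_p\setminus F)=\ker(\Gamma\to G)$ is nonabelian. It contains $\mu^p$ and $\alpha$, whose images under $\rho$ do not commute.

### B.3 Proof of Theorem 4.3

Take $p=2$ and extend $R$ by the identity to $\mathbb R^D$. Its $(-1)$-eigenspace has dimension two, so it is orthogonally conjugate to the permutation $(1\,2)(3\,4)$. Position $P_2$ so that $R$ is this permutation.

Suppose that $(f,P_Z)\in\Theta$ generates $P_2$. By R2, $(R\circ f,P_Z)$ lies in $\Theta$, and it also generates $P_2$. By R3, even in its scaled form, $T=f^{-1}Rf$ is a similarity of $\mathcal Z$. As $T^2$ is the identity, $T$ is an isometry, and it extends to a rigid motion of $\mathbb R^n$. The fixed set of this extension is an affine subspace $\Lambda$ with $\Lambda\cap\mathcal Z=f^{-1}(F)$. This intersection has dimension $n-2$ and meets the interior of $\mathcal Z$. Hence $\dim\Lambda=n-2$ and $\pi_1(\mathbb R^n\setminus\Lambda)=\mathbb Z$.

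By the last assertion of Lemma 4.2, $\partial\mathcal Z\setminus\Lambda$ is homotopy equivalent to a circle. Its generator is homotopic in $\mathcal Z\setminus\Lambda$ to the boundary of a small disk transverse to $\Lambda$. Therefore
$$\pi_1(\partial\mathcal Z\setminus\Lambda)\to\pi_1(\mathbb R^n\setminus\Lambda)$$
is an isomorphism.

The connected hypersurface $\partial\mathcal Z\setminus\Lambda$ cuts $\mathbb R^n\setminus\Lambda$ into two connected sides. The isomorphism factors through each side, so the group of the hypersurface injects into both. By van Kampen's theorem, $\pi_1(\mathbb R^n\setminus\Lambda)$ is the amalgamated product of the groups of the sides, and each factor injects into this product. Thus $\pi_1(\mathcal Z\setminus\Lambda)\cong\pi_1(\mathcal M_2\setminus F)$ embeds in $\mathbb Z$, contradicting (b). ∎

### B.4 Proof of Theorem 4.4

Use $e_a$ to identify the interior of $\mathcal M_p$ with a convex open set $\Omega\subset\mathbb R^n$. We keep the names $G$ and $F$ for the induced action and its fixed set. Put $N=\Omega\setminus F$ and $\delta(x)=\operatorname{dist}(x,F)$. For $x\in N$ we have $\delta(x)>0$, and
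$$U_x=\{y\in\Omega:|y-x|<\delta(x)\}$$
is a convex subset of $N$. Removing the boundary does not affect (1), so $\pi_1(N/G)=\Gamma$.

Let $S$ be the set in (2), and suppose that $\#S>(6K^4)^n$.

**Step 1: a common scale.** Put $\varphi_g=e_b\circ g$. These maps all agree on $F$. Rescale $e_b$ so that it preserves the distance between two chosen distinct points of $F$. For $g\in S$, the ratio $|\varphi_gx-\varphi_gy|/|x-y|$ then takes the value one, and it varies by a factor of at most $K$. Hence
$$K^{-1}|x-y|\le|\varphi_gx-\varphi_gy|\le K|x-y|. \tag{7}$$
For $g,h\in S$, the map $k=h^{-1}g$ satisfies $\varphi_h\circ k=\varphi_g$, so it is $K^2$-Lipschitz.

**Step 2: short symmetries exist everywhere.** Call $k\in G$ *short at* $x\in N$ if $k\ne1$, $k$ is $K^2$-Lipschitz on $\Omega$, and
$$|kx-x|<\frac{\delta(x)}{2K^2}.$$
Given $x\in N$, choose $x_0\in F$ with $|x-x_0|\le\frac54\delta(x)$. By (7), the points $\varphi_gx$, $g\in S$, lie within $\frac54K\delta(x)$ of $e_b(x_0)$. If they were pairwise at least $\delta(x)/(2K^3)$ apart, comparing volumes of balls would give
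$$\#S\le(1+5K^4)^n\le(6K^4)^n.$$
So there are distinct $g,h\in S$ with $|\varphi_gx-\varphi_hx|<\delta(x)/(2K^3)$. For $k=h^{-1}g$, (7) gives
$$|kx-x|\le K|\varphi_h(kx)-\varphi_hx|<\frac{\delta(x)}{2K^2}.$$
Thus $k$ is short at $x$.

**Step 3: short loops commute.** Let $\widetilde N$ be the universal cover of $N$. The group $\Gamma$ acts on it as the deck group over $N/G$. Take $\tilde x$ over $x$, and let $k$ be short at $x$. The segment $[x,kx]$ lies in $U_x$. Its lift $\sigma$ starting at $\tilde x$ ends at $\gamma\tilde x$ for a unique $\gamma=\gamma(\tilde x,k)\in\Gamma$. Since $G$ acts freely on $N$, the image of $\gamma$ in $G$ is $k$.

Let $k'$ also be short at $x$, with lift $\sigma'$ and element $\gamma'$. The concatenations $\sigma\cdot(\gamma\sigma')$ and $\sigma'\cdot(\gamma'\sigma)$ start at $\tilde x$ and end at $\gamma\gamma'\tilde x$ and $\gamma'\gamma\tilde x$, respectively. They project to
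$$[x,kx]\cdot k[x,k'x]\qquad\text{and}\qquad[x,k'x]\cdot k'[x,kx].$$
These paths have the same endpoint, because $G$ is abelian. Every point on them is at distance less than
$$\frac{\delta(x)}{2K^2}+K^2\frac{\delta(x)}{2K^2}\le\delta(x)$$
from $x$. Both paths therefore lie in the convex set $U_x$, where they are homotopic relative to their endpoints. Their lifts end at the same point, so $\gamma\gamma'=\gamma'\gamma$.

**Step 4: a global center.** By (a), $\rho(\gamma(\tilde x,k))$ has a unique fixed point $s(\tilde x)\in\mathbb R$. Commuting maps that each have a unique fixed point share it. By Steps 2 and 3, $s$ is therefore defined on all of $\widetilde N$ and does not depend on $k$.

If $k$ is short at $x$, it is short at nearby points. The segments vary continuously, so $\gamma(\cdot,k)$ is constant near $\tilde x$. Hence $s$ is locally constant, and it is constant because $\widetilde N$ is connected.

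On the other hand, $\alpha$ covers the identity of $N$. So $\alpha\sigma$ is the lift of $[x,kx]$ starting at $\alpha\tilde x$, and
$$\gamma(\alpha\tilde x,k)=\alpha\,\gamma(\tilde x,k)\,\alpha^{-1}.$$
By (6), $s(\alpha\tilde x)=s(\tilde x)+1$. This contradiction proves (2).

**Step 5: random runs.** The distortion is measurable, as its suprema can be taken over a countable dense set. By independence and symmetry, $(d_a,g^*d_b)$ has the law of $(d_a,d_b)$ for every $g\in G$. Averaging over $G$ gives
$$\Pr[\Delta(d_a,d_b)\le K]=\frac1p\,\mathbb E\,\#\{g:\Delta(d_a,g^*d_b)\le K\}\le\frac{(6K^4)^n}p.\qquad∎$$

### B.5 Proof of Corollary 4.5

The diffeomorphism $A=A_{a,b}$ of $B$ preserves the prior, so $r^{-1}\le|\det dA|\le r$. Suppose that $dA$ has condition number at most $\kappa$ everywhere. Its singular values then lie between $(\kappa r^{1/n})^{-1}$ and $\kappa r^{1/n}$. By convexity, $A$ and $A^{-1}$ are $\kappa r^{1/n}$-Lipschitz, so $\Delta(d_a,d_b)\le\kappa^2r^{2/n}$. By (3), this has probability at most $6^nr^8\kappa^{8n}/p$.

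Otherwise, the extreme singular values satisfy $\lambda_1/\lambda_n>\kappa$ at some point. Let $v_1,v_n$ be the corresponding unit right singular vectors. The directions $v_1\pm v_n$ are orthogonal, and their images make the angle $2\arctan(\lambda_n/\lambda_1)<2/\kappa$. ∎

### B.6 Proof of Proposition 4.6

By the Arzelà–Ascoli theorem, the admissible encoders form a compact set in the uniform topology. On this set,
$$J(e)=\iint(d_e-R^*d_e)^2\,dP_p\,dP_p$$
is continuous. If $J(e)=0$, continuity and full support make $eRe^{-1}$ an isometry of $B$. Its fixed set $e(F)$ is then a linear section of codimension two, whose complement has fundamental group $\mathbb Z$. This contradicts (b). Hence $J\ge c_0$ for some $c_0>0$.

For a symmetric run, the mean $\bar d=\mathbb Ed_e$ satisfies $R^*\bar d=\bar d$. Since $P_p$ is invariant,
$$c_0\le\mathbb EJ(e)\le4\iint\operatorname{Var}d_e(x,y)\,dP_p(x)\,dP_p(y).$$
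Finally, $\bar d\le2$ gives $\mathrm{CV}^2\ge\frac14\operatorname{Var}d_e$ off the diagonal. The claim follows with $c=c_0/16$. ∎
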